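# Minimax forecasting in nonparametric regression with locally stationary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for forecasting with a time-varying regression function when the regressors are locally stationary and no condition is placed on their densities. The result covers every smoothness $s\ge1$, every exponent $\rho>0$ in the definition of local stationarity, every polynomial $\beta$-mixing rate and every error moment $p>1$. It is sharp up to constants, except in boundary cases where a logarithmic factor remains. The rate has three regimes. In the first, the movement of the regressors costs one dimension, even if the regression function is constant in time. In the other two, neither smoothness nor dimension matters. Kernel smoothers with the customary bandwidth can miss the rate by a power of the sample size. We attain it with an estimate that learns coarse features from recent data and fine features from a longer past. The theory also covers additive, interaction and compositional models.

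## 1. Introduction

A forecast is made at the end of the sample, where the distribution of a nonstationary series may differ from anything seen before. The locally stationary processes of Dahlhaus [6] describe such gradual change; see [7] for a general nonlinear theory. Vogt [25] brought the concept to nonparametric regression through the model

$$Y_{t,T}=m\Big(\frac tT,X_{t,T}\Big)+\varepsilon_{t,T},\qquad \mathbb E[\varepsilon_{t,T}\mid X_{t,T}]=0,\qquad t=1,\dots,T. \tag{1}$$

He derived rates for kernel and backfitting estimates at interior time points, assuming that the density of the regressors is bounded away from zero. His bounds contain an extra bias term governed by a moment exponent $\rho$, which measures the quality of the stationary approximation. Forecasting was left open. Related kernel theory is developed by Zhang and Wu [27] and Kurisu [15].

For i.i.d. data, the optimal mean squared error for smoothness $s$ in $d$ variables is $T^{-2s/(2s+d)}$, and no density assumption is needed to attain it [13, 23]. In the locally stationary case, minimax forecasting rates are known for linear autoregressive prediction [12, 22]. The literature on distribution drift gives sharp rates for classification and density estimation with independent data [1, 20], and upper bounds under mixing [14]. Closest to our setting are the oracle inequalities of Brock and Nagler [3] for weighted risk minimization; see also [4]. The fast rates in [3] assume that the $L_2$-distances between candidate functions are comparable at all times. Local stationarity does not imply this, since the regressors may move into a region that they have not visited before. Stationary mixing data are treated in [8], and covariate shift between two samples in [26].

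In this paper, we find the optimal rate that local stationarity itself guarantees. Let the regressors lie in $[0,1]^d$ and let $m$ have smoothness $s\ge1$. Suppose that the mixing coefficients are $O(n^{-b})$ and that the errors have $p$ moments. If $1/b+2/p<1$, the minimax mean squared error for $m(1,X_{T,T})$ is of the order

$$T^{-\frac{2s}{2s+d+1}}\;+\;T^{-\frac23}\;+\;T^{-\frac1{1+1/\rho+1/b+2/p}}. \tag{2}$$

When the two largest terms coincide, our upper bound has an additional logarithmic factor. We also determine the rate for $1/b+2/p\ge1$, which includes nonsummable mixing coefficients and errors with infinite variance.

Each term of (2) is unavoidable even when $m$ is known not to depend on time.

- The first is the $(d+1)$-dimensional rate. The extra dimension is usually ascribed to the time variation of $m$, but the movement of the regressors suffices to produce it.
- The second shows that smoothness beyond $d+1$ does not improve the rate.
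- The third is the exact cost of a small $\rho$. It does not involve the dimension.

The usual way of dealing with drift does not give (2). If one keeps the last $\tau T$ observations and balances a squared drift $\tau^2$ against the i.i.d. rate, the resulting bound is $T^{-2s/(3s+d)}$. For $s>1$, this exceeds both of the first two terms in (2). Our estimate uses many windows at once. The length of a window depends both on the resolution of the feature being estimated and on its amplitude.

The construction borrows median-of-means comparisons from Lugosi and Mendelson [19] and Lecué and Lerasle [16]. Tournaments on trees are used for robust regression in [17], and medians of means under mixing in [18]. Aggregation along a chaining tree appears in [5, 11]. What is new is the assignment of different parts of the past to different levels and amplitudes, together with the matching lower bounds.

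Section 2 describes the model. Section 3 contains the estimate and the main results. In Section 4, we show that $d$ in (2) is replaced by $1$ in additive models, and more generally by the order of interaction. The proofs are in the Appendices.

## 2. The model

### 2.1. Assumptions

The regressors take values in a Borel set $\mathcal X\subseteq\mathbb R^d$, and $\|\cdot\|$ is the maximum norm. We fix $\rho>0$, $b>0$, $p>1$ and $A\ge1$.

**(C1)** For each $u\in[0,1]$, there are a strictly stationary $\mathcal X$-valued process $\{X_t(u)\}$ and variables $U_{t,T}(u)\ge0$ with $\mathbb E[U_{t,T}(u)^\rho]\le A$ such that
$$\|X_{t,T}-X_t(u)\|\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}(u)\quad\text{a.s.}$$

**(C2)** The $\beta$-mixing coefficients of the array $\{X_{t,T},\varepsilon_{t,T}\}$ satisfy $\beta(n)\le An^{-b}$.

**(C3)** Model (1) holds and $\mathbb E|\varepsilon_{t,T}|^p\le A$.

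Here $\beta(n)$ is the supremum over $t$ and $T$ of the total variation distance between two laws: the joint law of the observations up to time $t$ and from time $t+n$ on, and the product of its two marginals.

We add three remarks.

(i) Condition (C1) is Definition 2.1 of [25] without the requirement of a density. The regressors may be discrete, collinear or concentrated on a moving manifold.

(ii) The errors may be serially correlated and may influence later regressors.

(iii) Under the assumptions of Theorems 3.2 and 3.4 in [25], time-varying nonlinear autoregressions satisfy (C1) for some $\rho$ and (C2) for every $b$. They satisfy (C3) if the innovations have $p$ moments.

### 2.2. Classes of regression functions

For $0<\delta\le1$, let $S_\delta=[1-\delta,1]\times\mathcal X$ and
$$\|g\|_{[\delta]}=\sup_{z\in S_\delta}|g(z)|+\delta\sup_{z\ne z'\in S_\delta}\frac{|g(z)-g(z')|}{\|z-z'\|}.$$

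**Definition 2.1.** Let $k>0$ and $s\ge1$. A class $\mathcal F$ of functions on $[0,1]\times\mathcal X$ is *of type $(k,s)$* if, after enlarging $A$ if necessary,

(i) $\|f\|_{[1]}\le A$ for all $f\in\mathcal F$;

(ii) for each $\delta\in(0,1]$, the class has a partition into at most $\exp(A\delta^{-k})$ sets of $\|\cdot\|_{[\delta]}$-diameter at most $A\delta^s$.

The basic example is the Hölder ball $\mathcal H^s_k(L)$ on $[0,1]\times[0,1]^k$. With $n$ the largest integer strictly below $s$, its members have derivatives of order at most $n$ bounded by $L$, and those of order $n$ are $(s-n)$-Hölder with constant $L$. This ball is of type $(k,s)$; see Theorem 4.1.

If the regressors are unbounded and $m$ is modelled only on the unit cube, one may multiply the responses by a Lipschitz weight $\omega(X_{t,T})$ that vanishes outside the cube. The class $\omega\mathcal F$ then has the same type on $\mathbb R^d$.

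### 2.3. The forecast risk

Let $\mathcal P(\mathcal F)$ be the set of arrays satisfying (C1)–(C3) with $m\in\mathcal F$. A forecast $\hat Y$ is a function of $(X_{t,T},Y_{t,T})_{t<T}$ and $X_{T,T}$. The minimax risk is
$$R_T(\mathcal F)=\inf_{\hat Y}\sup_{\mathcal P(\mathcal F)}\mathbb E\big(\hat Y-m(1,X_{T,T})\big)^2.$$
In an autoregression with square integrable martingale difference errors, this expectation is the excess mean squared prediction error.

To state the rates, put
$$\chi=\frac1b+\frac2p,\qquad \lambda=\max\Big\{1,\frac{1+1/b}{2(1-1/p)}\Big\},\qquad \mu=\lambda\min\{\chi,1\}.$$
Thus $(\lambda,\mu)=(1,\chi)$ if $\chi\le1$, and $\mu=\lambda>1$ if $\chi>1$. In both cases,
$$\lambda+\mu\ge1+1/b. \tag{3}$$
Finally, define
$$\gamma_1=\frac{k+1}{2s},\quad \gamma_2=\frac12,\quad \gamma_3=\frac1\rho+\mu,\quad \gamma=\max\{\gamma_1,\gamma_2,\gamma_3\},\quad \kappa=\frac1{\lambda+\gamma}. \tag{4}$$
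We call the parameters *regular* if $\chi\ne1$ and exactly one of $\gamma_1,\gamma_2,\gamma_3$ equals $\gamma$.

## 3. Optimal forecasts

From now on, we drop the index $T$ from the observations and write $Z_t=(t/T,X_t)$. We also set $\rho_0=\min\{\rho,2\}$ and $\|g\|_*^2=\mathbb E[g(1,X_0(1))^2]$.

### 3.1. Estimation procedure

Let $\mathcal F$ be of type $(k,s)$. Put $J=\lfloor(\kappa/2)\log_2T\rfloor$ and $a=2^{-J}$. The number $a$ is the accuracy we aim for.

**Step 1: A tree of cells.** Let $\delta_j=2^{-j/s}$ and $\mathcal A_0=\{\mathcal F\}$. For $1\le j\le J$, let $\mathcal A_j$ be the common refinement of the partitions belonging to $\delta_1,\dots,\delta_j$. Its cells have $\|\cdot\|_{[\delta_j]}$-diameter at most $2A2^{-j}$, and the same holds for $j=0$. Let $B_j$ be the smallest odd integer not less than $16+8\log|\mathcal A_{j+1}|$. Then $B_j=O(\delta_j^{-k})$.

**Step 2: Windows.** For $0\le j<J$ and $j\le i\le J$, define
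$$\tau_{j,i}=2^{-j/s-2(i-j)/\rho_0-2(J-i)/\rho},\qquad w_{j,i}=w_0\big(1+J-\max\{j,\,i-j,\,J-i\}\big)^{-3}.$$
Here $w_0\le1/20$ is a small constant depending on $A$ and $\rho$. The maximum equals $J-n$ for at most $3(n+1)$ pairs, so $\sum w_{j,i}\le5w_0$. We can therefore choose disjoint half-open intervals $I_{j,i}\subset[1/2,1)$ of lengths $w_{j,i}$.

Let $N_{j,i}$ be the largest power of two not exceeding $w_{j,i}^{2/\rho_0}\tau_{j,i}T$. The sets
$$\{t:\ (T+1-t)/N_{j,i}\in I_{j,i}\}$$
are pairwise disjoint. Put $n_{j,i}=\lfloor w_{j,i}N_{j,i}/4\rfloor$, take $3n_{j,i}$ consecutive time points from this set, and call the middle third *window $(j,i)$*. Within the window, mark $B_j$ blocks of length $\ell_{j,i}=\lfloor n_{j,i}/(2B_j)\rfloor$, separated by gaps of the same length.

All these lengths are positive for large $T$ by Lemma A.2. For smaller $T$, the estimate is an arbitrary element of $\mathcal F$.

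**Step 3: Comparisons.** Fix $j$. Let $c_j(y)=y$ and $c_{J+1}(y)=0$. For $j<i\le J$, let $c_i(y)$ be the projection of $y$ onto $[-2^{-i},2^{-i}]$. The functions $\psi_{j,i}=c_i-c_{i+1}$ are $1$-Lipschitz and add up to the identity. For $i<J$, the function $\psi_{j,i}$ vanishes on $[-2^{-i-1},2^{-i-1}]$.

Given $f$ and $f'$, average the variables
$$\xi_t=\psi_{j,i}\big(f(Z_t)-f'(Z_t)\big)\big(f(Z_t)+f'(Z_t)-2Y_t\big) \tag{5}$$
over each block of window $(j,i)$, and take the median of the $B_j$ averages. Let $\hat\Gamma_j(f,f')$ be the sum of these medians over $i=j,\dots,J$. It estimates $\|f-m\|_*^2-\|f'-m\|_*^2$.

**Step 4: Selection.** Choose any representative from each cell of $\mathcal A_J$. Then proceed through $j=J-1,\dots,0$. The *candidates* of a cell of $\mathcal A_j$ are the representatives of its subcells in $\mathcal A_{j+1}$. Its own representative is a candidate $f$ minimizing $\max_{f'}\hat\Gamma_j(f,f')$, where $f'$ ranges over the same candidates. The estimate $\hat m$ is the representative of $\mathcal F$.

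Two observations explain the choice of windows. The difference of two functions in a small cell has a small Lipschitz constant, so they can be compared on old data. Moreover, large values of a difference may be rare and thus require a long window, but they are also insensitive to small displacements of the regressors. The pairs $(j,i)$ form a triangle, and its three corners produce $\gamma_1$, $\gamma_2$ and $\gamma_3$.

### 3.2. Convergence rates

**Theorem 3.1.** *Let $\mathcal F$ be of type $(k,s)$. If the parameters are regular, then*
$$\sup_{\mathcal P(\mathcal F)}\Big\{\mathbb E\big(\hat m(1,X_T)-m(1,X_T)\big)^2+\mathbb E\|\hat m-m\|_*^2\Big\}\le CT^{-\kappa}. \tag{6}$$
*Otherwise, the bound holds with an additional factor $(\log T)^C$. The constant $C$ depends only on $A,k,s,\rho,b$ and $p$.*

The proof uses (C1) only at $u=1$, and only through the marginal laws of the regressors.

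### 3.3. Lower bounds

In the next two theorems, $\mathcal X=[0,1]^d$ and $A$ exceeds a constant depending on $b$ and $p$. For an integer $1\le k\le d$, we call $\mathcal F$ *$k$-rich* if, for some $L>0$, it contains all members of $\mathcal H_k^s(L)$ that do not depend on time, regarded as functions of $x^1,\dots,x^k$.

**Theorem 3.2.** *If $\mathcal F$ is $k$-rich, then $R_T(\mathcal F)\ge cT^{-\kappa}$ for some $c>0$. Hence, if $\mathcal F$ is also of type $(k,s)$, then*
$$R_T(\mathcal F)\asymp T^{-\kappa}$$
*for regular parameters. For all other parameters, this holds up to a power of $\log T$.*

With $\mathcal F=\mathcal H_d^s(L)$ and $\chi<1$, we obtain (2). The proof shows that the first two terms of (2) already arise with independent regressors, bounded $U_{t,T}(u)$ and i.i.d. standard normal errors. The last two arise with an affine regression function. The term $T^{-2/3}$ comes from a regressor that rests at a fixed level and starts to move shortly before time $T$, as an interest rate does when it leaves a floor. The lower bound remains valid if the variables $X_t(u)$ are required to have densities.

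### 3.4. Kernel smoothers

Call a forecast *$h$-local* if it depends only on $X_T$ and the triples $(t,X_t,Y_t)$ with $t<T$ and $\|X_t-X_T\|\le h$. This includes Nadaraya–Watson and local polynomial estimates whose spatial kernel has support radius $h$, with any weights in the time direction.

**Theorem 3.3.** *Let $0<h\le1/2$. Every $h$-local forecast satisfies*
$$\sup_{\mathcal P(\mathcal H_d^s(L))}\mathbb E\big(\hat Y-m(1,X_T)\big)^2\ge c\min\big\{h^2,(Th^d)^{-2/3}\big\}.$$

At the customary bandwidth $h\asymp T^{-1/(2s+d+1)}$, the right-hand side is of the order $h^{(4s+2)/3}$. For $s>1$, this is larger by a power of $T$ than the first term of (2), which is $h^{2s}$. For example, if $d=s=2$ and $\rho,b,p$ are large, the two rates are $T^{-10/21}$ and $T^{-12/21}$.

## 4. Additive and other structured models

Definition 2.1 is preserved by the usual ways of building models from low-dimensional parts.

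**Theorem 4.1.** *Let $k$ be a positive integer and $s\ge1$.*

*(i) The ball $\mathcal H_k^s(L)$ is of type $(k,s)$.*

*(ii) If $\mathcal F$ and $\mathcal F'$ are of type $(k,s)$, so is $\{f+f':f\in\mathcal F,\ f'\in\mathcal F'\}$.*

*(iii) Let $s\ge2$, and let $\mathcal F$ be a class of $[0,1]$-valued functions of type $(k,s)$. Then the functions $G(u,f_1(u,x),\dots,f_k(u,x))$ with $G\in\mathcal H_k^s(L)$ and $f_1,\dots,f_k\in\mathcal F$ form a class of type $(k,s)$.*

In particular, the additive model $m(u,x)=\sum_{j=1}^dm_j(u,x^j)$ with $m_j\in\mathcal H_1^s(L)$ is of type $(1,s)$ and $1$-rich. For $\chi<1$, its minimax rate is
$$T^{-\frac s{s+1}}+T^{-\frac23}+T^{-\frac1{1+1/\rho+1/b+2/p}},$$
again up to logarithms in the case of a tie. For $s=2$ and $1/\rho+\chi\le1/2$, the two-dimensional rate in Theorem 5.1 of [25] thus carries over to forecasting, with no density condition. Additional smoothness cannot improve it.

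Theorems 3.1 and 3.2 also give the minimax rate for sums of interactions of order $k$. For $s\ge2$, they do the same for index models and for compositions of any fixed depth.

The structure and the smoothness need not be known in advance.

**Theorem 4.2.** *Let $\mathcal F_1,\dots,\mathcal F_M$ be fixed classes of types $(k_1,s_1),\dots,(k_M,s_M)$. There is a single estimate that satisfies the conclusion of Theorem 3.1 on each $\mathcal P(\mathcal F_l)$, with the corresponding exponent $\kappa_l$. The constant may depend on the whole list.*

## 5. Concluding remarks

We have identified the minimax forecasting exponent in model (1) for all $s\ge1$, $\rho>0$, $b>0$ and $p>1$. Three questions remain. First, we do not know whether logarithmic factors are needed in the boundary cases. Second, our upper bound uses $\beta$-mixing, whereas the kernel theory of [25] needs only $\alpha$-mixing; the lower bounds hold under either notion. Third, the estimate searches over exponentially many functions and is tuned to $A,\rho,b,p$. A computationally efficient version that adapts to these constants would be of practical interest.

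## Appendix A

This Appendix contains the proof of Theorem 3.1. The symbols $c$ and $C$ denote positive constants that may change from line to line. We may assume that $T$ is large.

### Preliminaries

We use two standard facts. The first follows by iterating Berbee's lemma [2]. The second is Rio's covariance inequality [21, Theorem 1.1], combined with the fact that $\beta$-mixing coefficients dominate strong mixing coefficients. We set $\beta(0)=1$.

**(B)** Let $W_1,\dots,W_K$ be the observations on successive time intervals that are at least $n$ apart. On an enlarged probability space, there are independent $W_1^*,\dots,W_K^*$ such that $W_l^*$ has the law of $W_l$ and $\mathbb P(W_l^*\ne W_l)\le\beta(n)$.

**(R)** Let $\xi$ and $\xi'$ be functions of two observations that are $n$ apart. Let $Q$ be nonincreasing and square integrable on $(0,1)$, with $\mathbb P(|\xi|>Q(x))\le x$ and $\mathbb P(|\xi'|>Q(x))\le x$ for all $x$. Then $|\operatorname{Cov}(\xi,\xi')|\le2\int_0^{\beta(n)}Q(x)^2\,dx$.

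Let $L_T=\sqrt{\log T}$ if $\chi=1$, and $L_T=1$ otherwise.

### Auxiliary results

**Lemma A.1.** *Let $\bar\xi$ be the average of $\ell\le T$ consecutive variables $\xi_t$, each a function of $(X_t,Y_t)$. Suppose that $\mathbb E|\xi_t|^p\le1$ and $\mathbb P(\xi_t\ne0)\le q\le1$. Then*
$$\mathbb E|\bar\xi-\mathbb E\bar\xi|\le CL_T\,q^{(1-\mu/\lambda)/2}\,\ell^{-1/(2\lambda)}.$$

*Proof.* At most $Cx^{-1/b}$ lags $l\ge0$ satisfy $\beta(l)>x$. By (R), a sum of $n$ consecutive variables with a common bound $Q$ therefore has variance at most
$$Cn\int_0^1\min\{n,x^{-1/b}\}\,Q(x)^2\,dx. \tag{7}$$
If $\chi<1$, take $Q(x)=x^{-1/p}I(x<q)$. This gives $\operatorname{Var}(\bar\xi)\le Cq^{1-\chi}/\ell$, as required.

Now let $\chi\ge1$, so that $\mu=\lambda$. Put $\pi=\ell^{-b/(1+b)}$ and $n=\lceil\pi^{-1/b}\rceil$. Replacing $\xi_t$ by $\xi_tI(|\xi_t|\le\pi^{-1/p})$ changes $\bar\xi$ by at most $\pi^{1-1/p}$ in $L_1$.

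Cut the $\ell$ time points into runs of length $n$, the last one possibly shorter. Apply (B) to the odd runs and, separately, to the even runs. This changes the average by at most $2\pi^{-1/p}\beta(n)\le C\pi^{1-1/p}$ in $L_1$. By (7) with $Q(x)=\max\{x,\pi\}^{-1/p}$, each of the two resulting sums has variance at most
$$C\ell\int_0^1\max\{x,\pi\}^{-\chi}\,dx\le CL_T^2\,\ell\,\pi^{1-\chi}.$$
The claim follows because $\ell^{-1/2}\pi^{(1-\chi)/2}=\pi^{1-1/p}=\ell^{-1/(2\lambda)}$. ∎

The stochastic error of window $(j,i)$ will be measured by
$$\sigma_{j,i}=L_T\,2^{(J-i)\mu/\lambda}\,\ell_{j,i}^{-1/(2\lambda)}.$$

**Lemma A.2.** *For all windows,*
$$n_{j,i}\ge cJ^{-C}a^{-1-2/b},\qquad \ell_{j,i}\ge cJ^{-C}a^{-1}2^{2(J-j)/b}. \tag{8}$$
*Moreover, $\sum_{j,i}\sigma_{j,i}\le CJ^Ca$. For regular parameters, $\sum_{j,i}\sigma_{j,i}\le Ca$.*

*Proof.* Since $\log_2T\ge2(\lambda+\gamma)J$,
$$\log_2(T\tau_{j,i}\delta_j^k)\ge2(\lambda+\gamma-\gamma_1)j+2\Big(\lambda+\gamma-\frac1{\rho_0}\Big)(i-j)+2\Big(\lambda+\gamma-\frac1\rho\Big)(J-i). \tag{9}$$
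We have $1/\rho\le1/\rho_0\le1/2+1/\rho$ and $\gamma\ge\gamma_3$. Hence (3) gives $\lambda+\gamma-1/\rho_0\ge1/2+1/b$, and the right-hand side of (9) is at least $J+2(J-j)/b$. Also, $s\ge1$ implies $\tau_{j,i}\ge a^{2/\rho_0}$, so that $T\tau_{j,i}\ge a^{-1-2/b}$.

As $w_{j,i}\ge w_0(1+J)^{-3}$, the quantities rounded in Step 2 tend to infinity uniformly. Thus
$$n_{j,i}\ge c\,w_{j,i}^{1+2/\rho_0}T\tau_{j,i},\qquad \ell_{j,i}\ge c\,w_{j,i}^{1+2/\rho_0}T\tau_{j,i}\delta_j^k,$$
which proves (8).

The right-hand side of (9) also equals $2\lambda J+2\mu(J-i)+2\Lambda_{j,i}$, where
$$\Lambda_{j,i}=(\gamma-\gamma_1)j+(\gamma-1/\rho_0)(i-j)+(\gamma-\gamma_3)(J-i).$$
Consequently,
$$\sigma_{j,i}\le CL_T\,a\,w_{j,i}^{-C}\,2^{-\Lambda_{j,i}/\lambda}.$$
The three coefficients in $\Lambda_{j,i}$ are nonnegative, which gives the general bound on the sum.

Since $\gamma_3>1/\rho$, the second coefficient can vanish only if $\gamma=\gamma_2$. For regular parameters, at most one coefficient therefore vanishes, and $\Lambda_{j,i}\ge c(J-\max\{j,i-j,J-i\})$. The sum is then at most $Ca\sum_{n\ge0}(n+1)^C2^{-cn}\le Ca$. ∎

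Define $e(f)=(\|f-m\|_*^2+a^2)^{1/2}$ and $Z_t^*=(1,X_t(1))$.

**Lemma A.3.** *Let $f,f'$ be fixed functions in the cell of $\mathcal A_j$ that contains $m$. Put*
$$g=f-f',\qquad \bar g=f+f'-2m,\qquad \mathcal E=e(f)+e(f'),\qquad \Gamma_i=\mathbb E\big[\psi_{j,i}(g(Z_0^*))\,\bar g(Z_0^*)\big].$$
*The average $\bar\xi$ of (5) over any block of window $(j,i)$ satisfies*
$$|\mathbb E\bar\xi-\Gamma_i|\le C_0w_{j,i}\mathcal E^2,\qquad \mathbb E|\bar\xi-\mathbb E\bar\xi|\le C_1\sigma_{j,i}\mathcal E,$$
*where $C_0$ depends only on $A$ and $\rho$.*

*Proof.* Write $v=2^{-i}$, and drop the indices of $w,\tau,\psi$. For $t$ in the window, $(T+1-t)/T\le w^{2/\rho_0}\tau\le\delta_j$. Hence $Z_t,Z_t^*\in S_{\delta_j}$ and
$$\|Z_t-Z_t^*\|\le w^{2/\rho_0}\tau\,\bar U_t,\qquad \bar U_t=\max\{1,U_{t,T}(1)\}.$$
Both $g$ and $\bar g$ have $\|\cdot\|_{[\delta_j]}$-norm at most $4A2^{-j}$. It follows that $|\psi(g)|\le Cv$ on $S_{\delta_j}$. It also follows that $|g(Z_t)-g(Z_t^*)|$ and $|\bar g(Z_t)-\bar g(Z_t^*)|$ are bounded by
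$$D_t=8A2^{-j}\min\{1,\ w^{2/\rho_0}\tau\bar U_t/\delta_j\}.$$

With $\bar\rho=\max\{\rho,2\}$, we have
$$\mathbb ED_t^{\bar\rho}\le Cw^{\bar\rho}v^{\bar\rho-2}a^2. \tag{10}$$
For $\rho\le2$, this follows from $\min\{1,x\}^2\le x^\rho$ and $(\tau/\delta_j)^\rho=4^{-(J-j)}$. For $\rho>2$, it follows from $2^{-j}\tau/\delta_j=v(a/v)^{2/\rho}$.

If $i<J$, let $G_t=\{|g(Z_t^*)|>v/4\}\cup\{D_t>v/4\}$. If $i=J$, let $G_t$ be the whole space. Outside $G_t$, both $\psi(g(Z_t))$ and $\psi(g(Z_t^*))$ vanish. The numbers $\|g\|_*$, $\|\bar g\|_*$ and $a$ are at most $\mathcal E$, so Markov's inequality and (10) yield
$$\mathbb P(G_t)\le C\mathcal E^2/v^2. \tag{11}$$
For $i=J$, this is trivial because $v=a$. By Hölder's inequality,
$$\|D_tI(G_t)\|_2\le\|D_t\|_{\bar\rho}\,\mathbb P(G_t)^{1/2-1/\bar\rho}\le Cw\,a^{2/\bar\rho}\mathcal E^{1-2/\bar\rho}\le Cw\mathcal E.$$

Now $\xi_t=\psi(g(Z_t))(\bar g(Z_t)-2\varepsilon_t)$ and $\mathbb E[\varepsilon_t\mid X_t]=0$. Since $Z_t^*$ has the law of $Z_0^*$ and $\psi$ is $1$-Lipschitz,
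$$|\mathbb E\xi_t-\Gamma_i|\le\mathbb E\big[(Cv+|\bar g(Z_t^*)|)D_tI(G_t)\big]\le\big(Cv\,\mathbb P(G_t)^{1/2}+\mathcal E\big)\,Cw\mathcal E\le C_0w\mathcal E^2.$$

Finally, $\|\xi_t\|_p\le Cv$, and $\xi_t$ vanishes outside $G_t$. Lemma A.1 and (11) give
$$\mathbb E|\bar\xi-\mathbb E\bar\xi|\le CL_T\,v\,(\mathcal E/v)^{1-\mu/\lambda}\ell_{j,i}^{-1/(2\lambda)}.$$
This is at most $C_1\sigma_{j,i}\mathcal E$ because $v/\mathcal E\le v/a=2^{J-i}$. ∎

There are $J$ rounds of selection, so we cannot afford to lose a constant factor in each. The next lemma avoids such a loss.

**Lemma A.4.** *Let $0\le\vartheta\le1/4$ and $\eta\ge0$. Suppose that all pairs from a finite set of functions satisfy*
$$\big|\hat\Gamma(f,f')-e(f)^2+e(f')^2\big|\le\vartheta\big(e(f)^2+e(f')^2\big)+\eta\big(e(f)+e(f')\big).$$
*Then any minimizer $\hat f$ of $\max_{f'}\hat\Gamma(f,f')$ satisfies $e(\hat f)\le(1+3\vartheta)\min_fe(f)+3\eta$.*

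*Proof.* Let $f^\circ$ attain the minimum $e=\min_fe(f)$. If $e(f')=e+y$, then
$$\hat\Gamma(f^\circ,f')\le2\vartheta e^2+2\eta e+\eta y-\tfrac34y^2\le2\vartheta e^2+2\eta e+\tfrac13\eta^2.$$
By the definition of $\hat f$, the last expression also bounds $\hat\Gamma(\hat f,f^\circ)$. Writing $e(\hat f)=e+x$, we have
$$\hat\Gamma(\hat f,f^\circ)\ge\tfrac32ex+\tfrac34x^2-2\vartheta e^2-2\eta e-\eta x.$$
Hence
$$\tfrac32ex+\tfrac34x^2\le(4\vartheta e^2+4\eta e)+\big(\eta x+\tfrac13\eta^2\big).$$
If $x>3\vartheta e+3\eta$, each term on the left exceeds the corresponding bracket on the right, which is impossible. ∎

### Proof of Theorem 3.1

*Independent windows.* The windows and the time point $T$ are at least $\min n_{j,i}$ apart. By (B) and (8), the joint law of $X_T$ and the data in the windows differs from the product of its marginals by at most $CJ^Ca^{2+b}=o(a^2)$ in total variation. The losses are bounded, so we may work under the product law. The law within each window is unchanged.

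Under the product law, $X_T$ is independent of $\hat m$. For fixed $f\in\mathcal F$, condition (C1) gives
$$\mathbb E\big(f(1,X_T)-m(1,X_T)\big)^2\le2\|f-m\|_*^2+C\,\mathbb E\min\{1,U_{T,T}(1)/T\}^2\le2\|f-m\|_*^2+CT^{-\rho_0}.$$
Since $\kappa\le\rho_0$, it suffices to bound $\mathbb E[e(\hat m)^2]$.

*One round.* Let $f_j$ be the representative of the cell of $\mathcal A_j$ that contains $m$. The candidates of this cell include $f_{j+1}$. They depend only on the windows $(j',i)$ with $j'>j$, and we condition on these windows.

Apply (B) to the blocks of window $(j,i)$. Let $F_{j,i}$ be the event that more than $B_j/4$ blocks differ from their independent copies. By Markov's inequality, $\mathbb P(F_{j,i})\le4\beta(\ell_{j,i})$.

For a pair of candidates, compute $|\bar\xi-\mathbb E\bar\xi|/(C_1\sigma_{j,i}\mathcal E)$ on each of the independent copies. These $B_j$ variables have means at most one. Take the $\lceil B_j/4\rceil$th largest of them, and let $\Xi_{j,i}$ be its maximum over all pairs. For $x\ge16\mathrm e$,
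$$\mathbb P(\Xi_{j,i}>x)\le|\mathcal A_{j+1}|^2\,2^{B_j}x^{-B_j/4}\le(16\mathrm e/x)^{B_j/4}\le(16\mathrm e/x)^4.$$
Thus $\mathbb E\,\Xi_{j,i}^2\le C$.

Outside $F_{j,i}$, and for every pair, more than half of the actual block averages lie within
$$C_0w_{j,i}\mathcal E^2+C_1\Xi_{j,i}\sigma_{j,i}\mathcal E$$
of $\Gamma_i$. The same is then true of their median. Moreover,
$$\sum_i\Gamma_i=\mathbb E[g(Z_0^*)\bar g(Z_0^*)]=e(f)^2-e(f')^2.$$
Outside $F_j=\bigcup_iF_{j,i}$, the hypothesis of Lemma A.4 therefore holds with
$$\vartheta_j=2C_0\sum_iw_{j,i},\qquad \eta_j=C_1\sum_i\Xi_{j,i}\sigma_{j,i}.$$
We choose $w_0\le1/(40C_0)$, so that $\sum_j\vartheta_j\le1/4$. As $f_j$ and $m$ lie in the same cell, we always have $e(f_j)\le C2^{-j}$. Altogether,
$$e(f_j)\le(1+3\vartheta_j)\,e(f_{j+1})+3\eta_j+C2^{-j}I(F_j). \tag{12}$$

*Summation.* We have $e(f_J)\le Ca$, $f_0=\hat m$ and $\prod_j(1+3\vartheta_j)\le\exp(3/4)$. By (8), $4^{-j}\mathbb P(F_j)\le CJ^Ca^{2+b}$. Iterating (12) and using Minkowski's inequality, we obtain
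$$\|e(\hat m)\|_2\le C\Big(a+\sum_{j,i}\sigma_{j,i}+J^Ca^{1+b/2}\Big).$$
The theorem follows from Lemma A.2 and $a^2\le4T^{-\kappa}$. ∎

## Appendix B

This Appendix contains the lower bounds. We write $e_1$ for the first unit vector and $\Phi$ for the standard normal distribution function.

### Proof of Theorem 3.2

One family of processes yields all three terms. It combines moving regressors with two familiar devices: Markov chains with rare long stays, as in [10], and rare large errors, as in [9].

*The regression functions.* Let $1/\delta$ be a positive integer and $D=\delta^{-k}$. Divide $[0,1]^k$ into $D$ cubes of side $\delta$. Let $x_1,\dots,x_D$ be their centres, extended to points of $[0,1]^d$ by coordinates equal to $1/2$.

Take a smooth function $\varphi$ of the first $k$ coordinates, supported in $(-1/2,1/2)^k$, with $\varphi(y)=y^1$ for $\|y\|\le1/4$. For a small constant $c_0\in(0,1]$, all functions
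$$m_\theta(x)=c_0\delta^s\sum_{l=1}^D\theta_l\,\varphi\Big(\frac{x-x_l}\delta\Big),\qquad\theta\in\{-1,1\}^D,$$
belong to $\mathcal F$.

*The process.* Given $r\in(0,\delta]$ and $q\in(0,1]$, put
$$v=\frac{c_0\delta^{s-1}r}4,\qquad \tau=rq^{1/\rho},\qquad \phi(u)=\Big(1-\frac{1-u}\tau\Big)_+.$$
Let $\pi=q$ if $\chi\le1$, and $\pi=(vq)^{p/(p-1)}$ if $\chi>1$. Set $\iota=vq\pi^{1/p-1}$. In both cases,
$$\pi\le q,\qquad \iota\le1,\qquad \iota^2\pi^{1+1/b}=v^{2\lambda}q^{\lambda+\mu}. \tag{13}$$

Let $\nu$ be the law of a variable that equals $0$ with probability $1-\pi$ and is otherwise a pair $(l,\zeta)$, with $l$ uniform on $\{1,\dots,D\}$ and $\zeta$ an independent standard normal variable. Let $\{V_t\}$ be the stationary Markov chain that is redrawn from $\nu$ with probability $\pi^{1/b}$ at each step, and otherwise stays where it is. We define a label $K_t$, an indicator $H_t$ and the response as follows.

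- If $V_t=(l,\zeta)$, set $K_t=l$, $H_t=1$ and $Y_t=\phi(t/T)\,\pi^{-1/p}(\iota\theta_l+\zeta)$.
- If $V_t=0$, set $Y_t=0$. Draw $K_t$ uniformly from $\{1,\dots,D\}$ and $H_t$ from the Bernoulli law with mean $(q-\pi)/(1-\pi)$, independently of each other and of everything else.

The regressors are
$$X_t(u)=x_{K_t}+\frac r4H_t\,\phi(u)\,e_1,\qquad X_t=X_t(t/T).$$

*Verification of (C1)–(C3).* We have $\mathbb P(K_t=l,H_t=1)=q/D$. Condition (C1) therefore holds with $U_{t,T}(u)=q^{-1/\rho}H_t$, whose $\rho$th moment is one. Next,
$$\mathbb E[Y_t\mid K_t,H_t]=\theta_{K_t}H_t\,v\,\phi(t/T)=m_\theta(X_t),\qquad \mathbb E|Y_t|^p\le\mathbb E(1+|\zeta|)^p.$$
This gives (C3).

The observation at time $t$ is a function of $V_t$ and independent noise. Its mixing coefficients are thus bounded by those of $\{V_t\}$, which equal
$$(1-\pi^{1/b})^n\,\mathbb E[1-\nu(\{V_0\})]\le2\pi\exp(-n\pi^{1/b})\le2(b/\mathrm e)^bn^{-b}.$$
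This gives (C2).

*The Bayes risk.* Let $\theta$ be uniformly distributed. Reveal to the forecaster all redraw times, all variables $K_t$, $H_t$ and $I(V_t\ne0)$, and all signs except $\theta_{K_T}$.

Call the period from one redraw up to the next an *episode*. Let $N$ count the episodes with nonzero state and label $K_T$ that meet $(T-\tau T,T]$. All responses before this interval are zero. The remaining information about $\theta_{K_T}$ is therefore contained in $N$ independent normal variables with mean $\iota\theta_{K_T}$ and variance one.

The episode containing $T$ contributes at most one to $N$. The expected number of earlier episodes meeting the interval is at most $\tau T\pi^{1/b}$. The redraw times and the states of those episodes are independent of $(K_T,H_T)$, and each such episode is counted with probability $\pi/D$. By (13),
$$\mathbb E[N\iota^2\mid H_T=1]\le1+T\tau\delta^kv^{2\lambda}q^{\lambda+\mu}.$$

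Suppose that
$$T\tau\delta^kv^{2\lambda}q^{\lambda+\mu}\le1. \tag{14}$$
Then the event $\{H_T=1,\ N\iota^2\le4\}$ has probability at least $q/2$. On this event, the target is $v\theta_{K_T}$, and any guess of its sign is wrong with conditional probability at least $\Phi(-2)$. Hence
$$R_T(\mathcal F)\ge\tfrac12\Phi(-2)\,v^2q.$$

*Choice of the parameters.* Each row of the following table satisfies (14).

| $1/\delta$ | $r$ | $q$ | order of $v^2q$ |
|---|---|---|---|
| $\lceil T^{1/(2s\lambda+k+1)}\rceil$ | $\delta$ | $1$ | $T^{-1/(\lambda+\gamma_1)}$ |
| $1$ | $T^{-1/(2\lambda+1)}$ | $1$ | $T^{-1/(\lambda+\gamma_2)}$ |
| $1$ | $1$ | $T^{-1/(\lambda+\gamma_3)}$ | $T^{-1/(\lambda+\gamma_3)}$ |

The largest entry in the last column is $T^{-\kappa}$. ∎

We now justify the remarks following Theorem 3.2. If $\chi\le1$, the first two rows have $\pi=1$. The observations are then independent, with normal errors of variance $\phi(t/T)^2$. Adding independent normal noise raises the variance to one and cannot help the forecaster. In the last two rows, $m_\theta$ is affine on the support of the regressors.

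To obtain densities, add independent standard normal variables to the errors. Then add i.i.d. variables, uniform on $[0,T^{-2}]^d$, to $X_t$ and $X_t(u)$. This moves each regression value by $O(T^{-2})$. The new data are therefore within $O(T^{-1})$ in total variation of a randomization of the old data. Forecasts may be taken bounded and $\kappa<1$, so the lower bound persists.

### Proof of Theorem 3.3

Let $W_t$ be i.i.d. and uniform on the grid $(3h\mathbb Z)^d\cap[0,1/2]^d$, which has $D\ge(6h)^{-d}$ points. Put
$$\tau=\min\{h,(D/T)^{1/3}\},\qquad X_t(u)=W_t+(u-1+\tau)_+e_1,\qquad X_t=X_t(t/T).$$
Take independent standard normal errors and $m(x)=\theta_0+\theta_1x^1$. For a small constant $c_0\le1$, let $\theta_0$ be uniform on $[-c_0,c_0]$. Independently, let $\theta_1=\pm c_0/2$ with equal probabilities.

Condition on $W_T=w$. An $h$-local forecast sees only the observations with $W_t=w$. With $\theta_*=\theta_0+\theta_1w^1$, their responses are
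$$Y_t=\theta_*+\theta_1(t/T-1+\tau)_++\varepsilon_t,$$
and the target is $\theta_*+\theta_1\tau$.

The event $|\theta_*|\le c_0/2$ has probability $1/2$. Given any such value of $\theta_*$, the two signs of $\theta_1$ are equally likely. Moreover,
$$\mathbb E\sum_{t<T}I(W_t=w)\,(t/T-1+\tau)_+^2\le T\tau^3/D\le1.$$
The sum is thus at most $2$ with probability at least $1/2$, independently of $\theta_0$ and $\theta_1$. On the intersection of the two events, any guess of the sign of $\theta_1$ is wrong with probability at least $\Phi(-1)$, even if $\theta_*$ is revealed. The Bayes risk is therefore at least $c\tau^2$. ∎

## Appendix C

This Appendix contains the proofs for Section 4.

### Proof of Theorem 4.1

(i) We use the Kolmogorov–Tikhomirov bound [24, Theorem 2.7.1]: a Hölder ball of smoothness $s'>0$ on $[0,1]^k$ can be covered by $\exp(Cx^{-k/s'})$ uniform balls of radius $x$.

Let $n$ be the largest integer strictly below $s$. For $0\le l\le n$, apply the bound to the functions $\partial_u^lf(1,\cdot)$, with $s'=s-l$ and $x=\delta^{s-l}$. This partitions $\mathcal H_k^s(L)$ into $\exp(C\delta^{-k})$ sets, within which every difference $g$ satisfies $|\partial_u^lg(1,\cdot)|\le2\delta^{s-l}$ for all $l\le n$. A Taylor expansion in $u$ gives $|g|\le C\delta^s$ on $S_\delta$.

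If $s=1$, the required Lipschitz bound is immediate. If $s>1$, each $z\in S_\delta$ lies in a cube of side $\delta$ contained in $S_\delta$. On this cube, the Taylor polynomial of $g$ of degree $n$ at $z$ is within $C\delta^s$ of $g$, and so is itself bounded by $C\delta^s$. Rescaling the cube and using the equivalence of norms on polynomials of degree $n$, we get $\|\nabla g(z)\|\le C\delta^{s-1}$. Since $S_\delta$ is convex, $\|g\|_{[\delta]}\le C\delta^s$.

(ii) Fix one representation of each sum, and take the product of the two partitions.

(iii) Again fix representations and take products of partitions. With $F=(f_1,\dots,f_k)$, a difference within one set has the form
$$G(u,F)-\tilde G(u,\tilde F)=(G-\tilde G)(u,F)+(F-\tilde F)^{\top}\int_0^1\nabla\tilde G\big(u,\tilde F+y(F-\tilde F)\big)\,dy,$$
where the gradient is taken in the last $k$ arguments. The map $(u,x)\mapsto(u,F(u,x))$ is Lipschitz and preserves $u$. Hence the first term has $\|\cdot\|_{[\delta]}$-norm at most $C\delta^s$. Since $s\ge2$, the integral is bounded and Lipschitz in $(u,x)$, so the second term obeys the same bound.

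In all three cases, condition (i) of Definition 2.1 is clear. ∎

### Proof of Theorem 4.2

Compute the estimate $\hat m_l$ for each class, choosing all intervals $I_{j,i}$ inside $[3/4,1)$. Let $a_l$ be its accuracy parameter.

Select among $\hat m_1,\dots,\hat m_M$ by one further round with $j=0$. In this round, choose the intervals inside $[1/2,3/4)$, replace $|\mathcal A_1|$ by $M$, and compute $J$ and $a$ from $\gamma=\max\{\gamma_2,\gamma_3\}$. Then $a\le a_l$ for all $l$. For $j=0$, the proofs of Lemmas A.2 and A.3 use neither $\gamma_1$ nor any property of the classes other than $\|f\|_{[1]}\le A$. They thus apply to the new round.

The new windows are at least $c(\log T)^{-C}a^{-1-2/b}$ apart from each other and from all old windows. Every window is at least this far from $T$, since its value of $\tau_{j,i}$ is at least $a^{2/\rho_0}$. Apply (B) to the new windows, to the groups of old windows that they separate, and to $X_T$. At a cost of $o(a^2)$, we may then take the new windows, the vector of candidates and $X_T$ to be independent, each with its original law.

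If $m\in\mathcal F_l$, the argument leading to (12) shows that the selected function $\hat m$ satisfies
$$\|e(\hat m)\|_2\le2\|e(\hat m_l)\|_2+C\sum_i\sigma_{0,i}+o(a).$$
The first term is bounded by Theorem 3.1. The sum is always $O(a(\log T)^C)$, and it is $O(a)$ unless $\chi=1$ or $\gamma_2=\gamma_3$. If $\gamma_2=\gamma_3$ and the parameters of $\mathcal F_l$ are regular, then $a$ is smaller than $a_l$ by a power of $T$, which absorbs the logarithm. The bound on the forecast error follows as in the first part of the proof of Theorem 3.1. ∎
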